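# Pixel Super-Resolution Phase Retrieval of Transmissive Samples from an Order-Optimal Number of Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract:** In pixel super-resolution phase retrieval, each sensor pixel reports only the summed intensity of σ subpixels. We determine the order of the number of coded exposures needed to undo this summation. With fewer than 2σ exposures, every method fails to recover almost every sample. With Cσ independent random phase masks, a sequence of convex programs converges geometrically to the exact sample with high probability, and it is stable under Gaussian noise. The constant C depends on neither σ nor the number n of subpixels. The guarantee is for a fixed sample whose transmittance is bounded above and below, for lossless far-field or angular spectrum propagation at a fixed geometry, and for n at least a fixed power of 2σ.

**Keywords:** phase retrieval; pixel super-resolution; lensless imaging; coded diffraction; sample complexity

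## 1. Introduction

The resolution of a lensless on-chip microscope is limited by its sensor pixels. Pixel super-resolution (PSR) overcomes this limit by combining several exposures [2,3]. Gao, Yang and Cao [1] formulate PSR phase retrieval as the inversion of binned intensities and identify the number of exposures as a main practical cost. Their theorem gives convergence of the non-accelerated iteration to a stationary point. It leaves open how many exposures determine the sample, and whether an efficient method can find it.

Without binning, this question has a substantial theory. For coded Fourier patterns of an arbitrary fixed signal, the number of masks was reduced from $O(\log^4 n)$ [4] to $O(\log^2 n)$ [5] and recently to $O(\log n)$ [6]. Mroueh [7] treats a low-pass aperture and obtains approximate recovery with a number of masks quadratic in the super-resolution factor, multiplied by $\log^3 n$. Such an aperture discards intensities but does not add them together. Bacca et al. [8] study uniqueness and aperture design for low-resolution coded measurements. Sums of intensities have been analyzed for independent, uniformly random subspaces [9,10], and near-field ptychography has guarantees for specially constructed masks and point spread functions [11]. We know of no earlier result that determines the order of the exposure count in the binned model.

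Three difficulties arise. Adding σ speckle intensities lowers their contrast by a factor $\sqrt\sigma$. Binning also suppresses interference between distant parts of the sample, so their relative phases are weakly measured. Finally, all pixels of an exposure share one mask, and standard matrix concentration then costs a factor $\log n$.

In this work, we prove that the exposure count has order σ for samples with transmittance bounded above and below, under the optical and size conditions of Theorem 1. No sparsity or smoothness of the sample is assumed. For σ = 1, this gives exact recovery of such samples from a bounded number of masks. The logarithmic lower bounds in [5,6] concern masks that erase entries and do not apply here.

## 2. Problem Formulation

### 2.1. Forward Model

We use the phase modulation model of [1], with uniform pixel weights and no cropping:

$$y_k^2=S|HM_kx|^2+\zeta_k,\qquad k=1,\dots,K. \tag{1}$$

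The sample is $x\in\mathbb C^n$, where $n=\sigma d$, and it satisfies $a\le |x_i|\le1$ for a fixed $a>0$. The propagator $H$ is unitary. The matrix $S$ sums over each of $d$ disjoint pixels of σ subpixels. The masks $M_k$ are diagonal, with independent entries uniform on the unit circle. The noise entries are independent $\mathcal N(0,\nu^2)$ variables, independent of the masks.

Let $P_p$ select the subpixels of pixel $p$, and put

$$Q_p=H^*P_pH,\qquad Q(g)=\sum_p g_pQ_p,\qquad w_{ij}=\sum_p|(Q_p)_{ij}|^2 .$$

The $Q_p$ are mutually orthogonal projections of rank σ that sum to the identity. A noiseless reading equals $\|Q_pM_kx\|^2$.

Unmarked norms are Euclidean or operator norms. We write $u_J$ for the restriction of $u$ to $J$, $u\circ v$ for the entrywise product, and $u\vee v=uv^*+vu^*$.

### 2.2. Coherence Cells

The weight $w_{ij}$ measures how much interference between sites $i$ and $j$ survives binning. Consider a partition of the sites into cells $I_1,\dots,I_m$. Write $i\sim j$ if the two sites lie in the same cell or in consecutive cells, and let

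$$\rho(u)=\max_l\|u_{I_l}\|/\sqrt{|I_l|}.$$

We call the system **Λ-regular** if there is a known partition with $d/\Lambda\le|I_l|\le d$ such that:

- **(H1)** $(Q_p)_{ii}\le\Lambda/d$ for all $p,i$.
- **(H2)** $w_{ij}\ge1/(\Lambda d)$ whenever $i\sim j$.
- **(H3)** $\|\operatorname{diag}(u)Q_p\|\le\Lambda\big(\rho(u)+n^{-1/\Lambda}\|u\|_\infty\big)$ for all $p,u$.

Thus light from one site reaches many pixels, nearby sites interfere, and a field back-propagated from one pixel does not concentrate within cells. There are $m\le\Lambda\sigma$ cells. Section 4 verifies these conditions for the standard propagators.

## 3. Derivation of Algorithms

### 3.1. Cellwise Initialization and Linearized Refinement

Let $N=\lfloor K/4\rfloor$. Form two batches, each containing $N$ pairs of exposures with masks $(M_k,M_k')$. Subtract the two images in each pair, as in [7]. The resulting data are $b=\mathcal A(xx^*)+\text{noise}$, where

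$$\mathcal A(X)_{kp}=\operatorname{tr}(Q_pM_kXM_k^*)-\operatorname{tr}(Q_pM_k'XM_k'^*).$$

The diagonal of $X$ cancels. Set $\langle X,Z\rangle_w=\sum_{i\ne j}w_{ij}\overline{X_{ij}}Z_{ij}$. The algorithm uses $\kappa=n^{-1/3}$ and two small constants $\eta,\varepsilon$ that depend only on $a$ and Λ.

**Step 1: estimate each cell.** Clip the data of the first batch to $[-\lambda,\lambda]$, where $\lambda=\sqrt\sigma/\varepsilon^2$, and put

$$G(Z)=\frac1{2N}\sum_{k,p}\operatorname{clip}(b_{kp})\,\mathcal A(Z)_{kp}.$$

For each cell $I$, minimize $\|Z\|_w^2-2G(Z)$ over matrices $Z\succeq0$ supported on $I\times I$ with $Z_{ii}\le1$. Factor a best rank-one approximation of the minimizer, and project the entries of the factor onto the unit disc. Call the result $\tilde z_I$.

**Step 2: align the cells.** Take one raw image $y^2$ from the second batch, with mask $\operatorname{diag}(\xi)$, and compute

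$$R_l=\sum_{i\in I_l,\ j\in I_{l+1}}\frac{\overline{\xi_i\tilde z_i}\;\xi_j\tilde z_j}{w_{ij}}\,Q(y^2)_{ij}.$$

Set $\phi_1=0$, $\phi_{l+1}=\phi_l-\arg R_l$ and $z^{(0)}_{I_l}=e^{\mathrm i\phi_l}\tilde z_{I_l}$.

**Step 3: refine.** Let $\mathcal C$ be the convex set defined by

$$\|z\|_\infty\le1,\quad \rho(z-z^{(0)})\le\eta,\quad \operatorname{Im}z_{I_1}^{(0)*}z_{I_1}=0,\quad |\operatorname{Im}z_{I_l}^{(0)*}z_{I_l}|\le\kappa|I_l|\ \text{ for all }l.$$

Using both batches, iterate

$$z^{(t+1)}\in\operatorname*{arg\,min}_{z\in\mathcal C}\big\|\mathcal A\big(z^{(t)}\vee z-z^{(t)}z^{(t)*}\big)-b\big\|_1 . \tag{2}$$

Each minimization is a convex program of polynomial size, and all iterations reuse the same data. Local estimation followed by phase synchronization is familiar from ptychography [11]. Iteration (2) is a constrained variant of the prox-linear method [12].

### 3.2. Convergence Analysis

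**Theorem 1 (sufficiency).** *For every $a\in(0,1)$ and $\Lambda\ge1$ there is a constant $C$ with the following property. Let the system be Λ-regular, and suppose that*

$$K\ge C\sigma,\qquad n\ge(2\sigma)^C,\qquad 0\le\nu\le\sqrt\sigma .$$

*For every fixed $x$ with $a\le|x_i|\le1$, with probability at least $1-n^{-9}$, all iterates satisfy*

$$\frac1{\sqrt n}\min_\phi\|z^{(t)}-e^{\mathrm i\phi}x\|\le2^{-t}+C\,\frac{\nu+\nu^{0.9}}{\sqrt\sigma}. \tag{3}$$

*In particular, without noise the iterates converge to $x$ up to a global phase.*

**Theorem 2 (necessity).** *Let $K<2\sigma$, $d\ge2$ and $\nu=0$. For any masks and any measurable reconstruction method, the samples recovered exactly up to a global phase form a Lebesgue null set.*

When $K\asymp\sigma$ and $1\le\nu\le\sqrt\sigma$, the noise term in (3) has the order of the Cramér–Rao bound. Indeed, the Jacobian of (1) has squared Frobenius norm $4K\|x\|^2\le4Kn$. The inverse Fisher information on the $2n-1$ real parameters therefore has trace at least $\nu^2(2n-1)^2/(4Kn)$.

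All proofs are in the Supplementary Materials. The central estimate is a lower bound on the linearized measurements that is allowed to weaken slightly on very sparse errors. This weaker bound needs no factor $\log n$ in $K$, and it still dominates the quadratic remainder in (2).

## 4. System Configurations

Let the sample be a periodic $W\times W$ grid, and let the pixels be squares of side $\sqrt\sigma$. Write $e(s)=e^{2\pi\mathrm is}$ and $B=[-\frac12,\frac12]^2$.

**Theorem 3.** *The system is Λ-regular for $n\ge(2\sigma)^C$, with Λ and $C$ independent of $n$ and σ, in each of the following cases.*

1. *$H$ is the two-dimensional unitary Fourier transform.*
2. *$H$ is circular convolution with transfer function $e(W\varphi(\omega))$, $\omega\in B$. Here φ is a fixed smooth real function near $B$, with definite Hessian and $\|\nabla\varphi\|_\infty<\frac12$ on $B$.*

The second case includes Fresnel propagation and the angular spectrum propagator used in [1]. For subpixel pitch Δ, wavelength $\lambda_0<\sqrt2\Delta$ and distance $z_0$, the latter has

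$$\varphi(\omega)=\frac{z_0}{W\Delta}\sqrt{(\Delta/\lambda_0)^2-|\omega|^2}.$$

The gradient condition says that the geometric support of the diffraction kernel fits inside the field of view. The constants depend on $z_0/(W\Delta)$ and $\Delta/\lambda_0$.

## 5. Conclusions

For fixed samples with transmittance bounded above and below, a fixed lossless geometry, and $n\ge(2\sigma)^C$, PSR phase retrieval requires $\Theta(\sigma)$ exposures. Below 2σ, prior information is indispensable. This applies to the simulation in [1] with σ = 16 and $K=8$.

Our constants are large and have not been optimized. The theorem concerns the algorithm of Section 3.1, and makes no claim about accelerated Wirtinger flow. Cropped sensors, nonuniform pixel responses and spatially smoothed masks are not covered.

## Supplementary Materials: Proofs

### S1. Preliminaries

In Sections S1–S6, the constants $c,C$ depend only on $a$ and Λ. We choose η small relative to them, and then assume $N\ge C_\eta\sigma$ and $n\ge(2\sigma)^{C_\eta}$ with $C_\eta$ large. "With high probability" means with failure probability $O(n^{-10})$. We work with a single batch unless stated otherwise.

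We use two standard facts.

- **(F1)** A Lipschitz function $F$ of independent uniform phases satisfies $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F\|\big\|_{L^q}$ for $q\ge2$. If $F$ is ℓ-Lipschitz, each tail at distance $t$ from its mean has probability at most $e^{-ct^2/\ell^2}$ [13].
- **(F2)** For polynomials of bounded degree in independent uniform unimodular variables, their conjugates and independent Gaussians, any two $L^q$ norms with $1\le q<\infty$ are equivalent. The constants do not depend on the number of variables [14].

Condition (H1) implies

$$\|Q_pv\|_\infty\le\sqrt{\Lambda/d}\,\|Q_pv\|. \tag{4}$$

Define

$$\Phi(X)=\frac{\|\mathcal A(X)\|_1}{N\sqrt d},\qquad \psi(v)=\frac1d\sum_p\min\{\sqrt d\|Q_pv\|,1\},\qquad \Psi(v)=\frac1N\sum_k\psi(M_kv).$$

Both ψ and Ψ are subadditive and 1-Lipschitz. Cauchy–Schwarz gives

$$\Phi(u\vee v)\le4\|u\|\|v\|/\sqrt d. \tag{5}$$

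Summing over the $2N$ masks of the batch, put

$$\Gamma(u,v)^2=\frac1N\sum_M\max_{g\in[-1,1]^d}\|u\circ Q(g)Mv\|^2 .$$

If the functions $f_{kp}$ are 1-Lipschitz, differentiation in the mask phases at the sites of a set $J$ gives

$$\Big\|\nabla_J\frac1N\sum_{k,p}f_{kp}\big(\mathcal A(u\vee v)_{kp}\big)\Big\|\le\frac2{\sqrt N}\big(\Gamma(u_J,v)+\Gamma(v_J,u)\big). \tag{6}$$

For a sum of matrices $u\vee v$, these bounds add. Moreover,

$$\Gamma(u,v)\le\sqrt2\|u\|_\infty\|v\|,\qquad \|\Gamma(u,v)\|_{L^q}\le C\|v\|_\infty\big(\|u\|+\sqrt d\,\|u\|_\infty\big)\quad(q\le Nd). \tag{7}$$

The first bound is immediate. For the second, the maxima are attained at sign vectors. For each of the $2^{2Nd}$ choices of signs, the resulting norm has mean at most $\sqrt2\|u\|\|v\|_\infty$ and Lipschitz constant at most $\|u\|_\infty\|v\|_\infty/\sqrt N$. Apply (F1) with exponent $2Nd$. At that exponent, taking the maximum costs a factor of at most 2.

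Finally, let

$$|r|_x^2=\frac1d\sum_{i\sim j}|(x\vee r)_{ij}|^2,$$

and let Π be the real orthogonal projection onto the real span of the vectors $\mathrm ix_{I_l}$. The range of Π consists of infinitesimal changes of the cell phases.

**Lemma 1.** *For every $r$,*

$$|r|_x\le C\|r\|,\qquad \|\Pi r\|\le C\|r\|_1/\sqrt d,\qquad \|r-\Pi r\|\le C|r|_x.$$

*If $\operatorname{Im}x^*r=0$, then also $\|r\|\le C\sigma^2|r|_x$.*

*Proof.* The first two bounds follow from the cell sizes. For any nonempty set $J$,

$$\|x_J\vee r_J\|_F^2=2\|x_J\|^2\|r_J\|^2+2\operatorname{Re}\big[(x_J^*r_J)^2\big]\ge2\|x_J\|^2\min_{\alpha\in\mathbb R}\|r_J-\mathrm i\alpha x_J\|^2 .$$

Summing over the cells proves the third bound. For $J=I_l\cup I_{l+1}$, the minimizer $\alpha_l$ leaves an error of at most $C|r|_x$. Comparing on overlaps gives $|\alpha_l-\alpha_{l+1}|\le C|r|_x/\sqrt d$. Hence $\|r-\mathrm i\alpha_1x\|\le Cm^{3/2}|r|_x$, which proves the last bound. ∎

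### S2. Estimates in a Fixed Direction

We condition on the masks at the sites where $r$ is large. The remaining randomness concentrates strongly enough for a union bound in dimension $n$.

**Lemma 2.** *Let $1/d\le\theta\le1/(4\Lambda)$ and $2\le q\le Nd$, and put $\delta=\sqrt\theta+\sqrt{q/(\theta Nd)}$. Fix $r$ and a set $T$ with*

$$|T|\le\theta d,\qquad\|r_{T^c}\|\le1,\qquad\|r_{T^c}\|_\infty\le4/\sqrt{\theta d}.$$

*Each of the following holds with probability at least $1-e^{-q}$.*

*(a) If $\|r\|\le1$ and $u$ is fixed with $\|u\|_\infty\le1$, then $\Phi(u\vee r)\le C(\rho(u)+n^{-1/\Lambda}+\delta)$.*

*(b) With no restriction on $r_T$, we have $\Psi(r_T)+|r_{T^c}|_x\le C(\Phi(x\vee r)+\delta)$.*

*Proof.* Write $v=r_{T^c}$, and let $\mathbb E'$ average over the mask entries outside $T$. Put

$$\beta_{kp}=\|Q_pM_kr_T\|+\|Q_pM_k'r_T\|,\qquad F=\frac1{N\sqrt d}\sum_{k,p}\omega_{kp}|\mathcal A(u\vee r)_{kp}|.$$

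In (a), take $\omega_{kp}=1$. In (b), take $u=x$ and $\omega_{kp}=\min\{1,1/(\sqrt d\beta_{kp})\}$. In both cases the weights depend only on the masks on $T$, and $\sum_p\omega_{kp}^2\beta_{kp}^2\le4$.

The term $u\vee r_T$ therefore contributes at most $C/\sqrt{Nd}$ to $\|\nabla_{T^c}F\|$. By (6) and (7), the contribution of $u\vee v$ has $L^q$ norm at most $C/\sqrt{\theta Nd}$. Apply (F1) conditionally, integrate, and use Markov's inequality. This gives $|F-\mathbb E'F|\le C\delta$ with probability at least $1-e^{-q}$. It remains to estimate $\mathbb E'F$.

(a) For one mask $M=\operatorname{diag}(\xi)$, split the sum $\sum_{i,j}\overline{\xi_iu_i}(Q_p)_{ij}\xi_jr_j$ according to membership of $i$ and $j$ in $T$. The diagonal terms outside $T$ cancel within the pair. The part with $i,j\in T$ has absolute values summing over $p$ to at most $\|u_T\|\|r_T\|\le\sqrt{\theta d}$.

Let $A=\max_p\|\operatorname{diag}(u)Q_p\|$. The conditional second moments of the other three parts, summed over $p$, are at most

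$$\sum_p\|u\circ Q_pMr_T\|^2\le A^2,\qquad \sum_p\|v\circ Q_pMu_T\|^2\le\Lambda\theta,\qquad \sum_{p,j}|v_j|^2\|u\circ Q_pe_j\|^2\le A^2 .$$

The middle bound uses (4). Cauchy–Schwarz gives $\mathbb E'F\le C(A+\sqrt\theta)$, and (H3) proves (a).

(b) By (F2), $\mathbb E'|\mathcal A(x\vee r)_{kp}|$ is at least a constant times the Euclidean norm of the coefficients of this polynomial in the remaining mask entries. For $i\notin T$, the coefficient of $\bar\xi_i$ is, up to sign,

$$\bar x_i(Q_pMr_T)_i+\bar v_i(Q_pMx_T)_i.$$

By (4) and $\theta\Lambda\le\frac14$, these coefficients have norm at least $\frac a2\|Q_pMr_T\|-\sqrt{\Lambda/d}\,\|Q_pMx_T\|$.

Let $X'$ retain the entries of $x\vee v$ with $i\sim j$, $i\ne j$ and $i,j\notin T$. The quadratic coefficients have norm at least $V_p$, where $V_p^2=\sum_{i,j}|(Q_p)_{ij}X'_{ij}|^2$. Conditions (H1) and (H2) give

$$V_p\le\frac\Lambda d\|X'\|_F\le\frac C{\sqrt d},\qquad \sum_pV_p^2\ge\frac{\|X'\|_F^2}{\Lambda d}.$$

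Thus $\sum_pV_p\ge\Lambda^{-2}\|X'\|_F$. Also $\|X'\|_F\ge\sqrt d\,(|v|_x-4\sqrt\theta)$. Finally,

$$\omega_{kp}(\beta_{kp}+V_p)\ge\min\{\beta_{kp}+V_p,d^{-1/2}\}\ge c\big(\min\{\beta_{kp},d^{-1/2}\}+V_p\big).$$

Sum these bounds and use $\sum_p\|Q_pMx_T\|\le d\sqrt\theta$. The result is $\Psi(r_T)+|v|_x\le C(\mathbb E'F+\sqrt\theta)$. Since $F\le\Phi(x\vee r)$, (b) follows. ∎

**Lemma 3.** *With high probability, all $u,r$ satisfy*

$$\Phi(u\vee r)\le C\big(\rho(u)+\eta\|u\|_\infty\big)\|r\|. \tag{8}$$

*Proof.* Take η-nets of the unit balls of $\ell_\infty$ and $\ell_2$, each of size at most $(3/\eta)^{2n}$. Apply Lemma 2(a) with $\theta=\eta^2$ and $q=\eta^4Nd$, where $T$ indexes the $\lfloor\theta d\rfloor$ largest entries of $r$. Since $Nd\ge C_\eta n$, a union bound gives $\Phi(u\vee r)\le C(\rho(u)+\eta)$ on the nets. By real bilinearity, the supremum $A$ of $\Phi(u\vee r)$ over the two balls satisfies $A\le C+2\eta A$. Hence $A\le C$, and approximation by the nets proves (8). ∎

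### S3. Spreading of Masked Fields

Set $\gamma=1/200$ and $D=\lfloor\eta^2d\rfloor$. Let $\tau_j(r)$ be the norm of $r$ after its $j-1$ largest entries are deleted. Define

$$\|r\|_\star=\max_{1\le j\le D}(j/D)^\gamma\tau_j(r),\qquad \mathcal R_s=\{r:\tau_s(r)=1,\ \tau_j(r)\le(s/j)^\gamma\text{ for all }j\le D\}.$$

Every nonzero vector is a multiple of some $r\in\mathcal R_s$ with $s\le D$, and such an $r$ has $\|r\|_\star=(s/D)^\gamma$.

For $j\le D$, the $j$th largest modulus of any $r$ is at most $\sqrt{2/j}\,\tau_{\lceil j/2\rceil}(r)\le2j^{-1/2}(D/j)^\gamma\|r\|_\star$. If $T$ indexes the $D-1$ largest entries, it follows that

$$\|r_{T^c}\|\le\|r\|_\star,\quad \|r_{T^c}\|_\infty\le\frac{2\|r\|_\star}{\sqrt D},\quad \|r_T\|_1\le C\eta\sqrt d\,\|r\|_\star,\quad \|r\|\le n^\gamma\|r\|_\star. \tag{9}$$

**Lemma 4.** *Let $\epsilon>0$ and $j=s(6/\epsilon)^{1/\gamma}$. If $j\le D$, every subset of $\mathcal R_s$ contains an ϵ-net of logarithmic size at most $Cj\log(en/j)$. For $\epsilon\le1$, the bound $Cn\log(2/\epsilon)$ holds without that restriction.*

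*Proof.* The entries of rank at least $j$ have norm at most $\epsilon/6$. Group the others by ranks in $[2^l,2^{l+1})$. Such a block has norm at most $(\epsilon/6)(j/2^l)^\gamma$. Specify its support and approximate it within $(\epsilon/6)2^l/j$. The logarithm of the number of choices is at most $C2^l\log(en/2^l)$.

Summing over the blocks gives a cover of radius $\epsilon/2$ of the stated size. Moving the centers into the subset doubles the radius. For the second bound, approximate the blocks of rank below $D$ within $(\epsilon/6)2^l/D$, and use a net of the unit ball for the remaining entries. ∎

Write $L=\log(en/s)$. We call $s$ *large* if $L\le c_1N$ and *small* otherwise, where $c_1$ is a small constant fixed in the next proof. For small $s$,

$$\sigma\le N\le CL,\qquad D/s\ge c\eta^2e^L/L. \tag{10}$$

In this case we may assume that $L$ exceeds any prescribed constant and that $D/s$ exceeds any fixed power of $L$.

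**Lemma 5.** *With high probability, for all $s\le D$ and $r\in\mathcal R_s$, we have $\Psi(r)\ge c$ if $s$ is large and $\Psi(r)\ge L^{-10}$ if $s$ is small.*

*Proof.* First fix $r\in\mathcal R_s$, and condition on the masks at its $s-1$ largest entries. The remainder $v$ has $\|v\|=1$ and $\|v\|_\infty\le2/\sqrt s$. The numbers $\mathbb E\|Q_pMv\|^2$ sum to 1 and are at most $\Lambda/d$. Hence at least $d/(2\Lambda)$ of them are at least $1/(2d)$. By (F2) and the Paley–Zygmund inequality, $\mathbb E\psi(Mv)\ge c$.

For any fixed vector $o$, we have $\psi(o+Mv)+\psi(o-Mv)\ge\psi(Mv)$. By symmetry, the conditional mean of $\psi(Mr)$ is therefore at least $3c_0$ for a constant $c_0>0$. By (F1), for any $N'$ independent masks,

$$\mathbb P\Big(\frac1{N'}\sum_k\psi(M_kr)<2c_0\Big)\le e^{-cN's}. \tag{11}$$

*Large $s$.* Lemma 4 gives a $c_0$-net of logarithmic size at most $Cs(L+\sigma/\eta^2)$. The second term covers the case $j>D$, in which $s\ge cD$. If $c_1$ is small, (11) and a union bound give $\Psi\ge c_0$ on $\mathcal R_s$ with failure probability at most $e^{-cNs}$. This is at most $n^{-12}$, because $Ns\ge sL/c_1\ge(\log n)/c_1$.

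*Small $s$.* The same net is now too large, so we use one mask to reduce the set of candidates. Condition on $M_1$, and let

$$\mathcal V=\{r\in\mathcal R_s:\psi(M_1r)<L^{-8}\}.$$

Outside $\mathcal V$ we already have $\Psi(r)\ge L^{-8}/N\ge L^{-10}$.

Suppose $\|v\|\le6L$ and $\psi(M_1v)\le2L^{-8}$. At most $2L^{-8}d$ pixels have $\|Q_pM_1v\|\ge d^{-1/2}$. Applying Cauchy–Schwarz on those pixels gives

$$\|HM_1v\|_1\le\sqrt\sigma\sum_p\|Q_pM_1v\|\le CL^{-3}\sqrt n.$$

The entries of $H$ have modulus at most $\sqrt{\Lambda/d}$. Expand $v$ in the columns of $M_1^*H^*$, with multipliers $\pm1,\pm\mathrm i$. This places $v$ in the convex hull of $4n$ fixed vectors whose entries have modulus at most $CL^{-3}\sqrt\sigma\le CL^{-5/2}$.

Choose $j=\lceil Cs\rceil\le D$ so that every member of $\mathcal R_s$ has norm at most $c_0/4$ outside its $j$ largest entries. If $s<L^2$, any $r\in\mathcal V$ has $\|r\|\le s^\gamma\le L$, so it lies in this convex hull. Then $1\le\|r\|\le C\sqrt jL^{-5/2}+c_0/4<1$. Thus $\mathcal V$ is empty in this case.

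Now let $s\ge L^2$. By Lemma 4, $\mathcal V$ contains a $6L$-net of size $e^{Cs}$. The difference $v$ between a member of $\mathcal V$ and its net point lies in the convex hull above. We apply Maurey's empirical method, as in [15]. Let $\bar v$ be the average of $q=\lceil s/L^2\rceil$ independent random vertices, each with mean $v$.

By Hoeffding's inequality, each coordinate of $v-\bar v$ is subgaussian with variance parameter at most $CL^{-5}/q$. The expected sum of its $2j$ largest squared moduli is therefore at most

$$CjL^{-5}q^{-1}\log(en/j)\le CL^{-2}.$$

Assign to $v$ an average that attains this bound. There are at most $(5en/q)^q\le e^{Cs}$ possible averages. Two members of $\mathcal V$ with the same net point and the same average differ by at most $C/L+c_0/2\le c_0$.

Consequently $\mathcal V$ contains a $c_0$-net of size $e^{Cs}$. Apply (11) to the other $N-1$ masks. We obtain $\Psi\ge c_0/2$ on $\mathcal V$, except with probability $e^{-cNs}\le n^{-12}$. Here $s\ge L^2$ ensures $s\ge\log n$. A union bound over $s$ finishes the proof. ∎

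By (10), both cases give $\Psi(r)\ge c\|r\|_\star$ on $\mathcal R_s$. Since $\Psi(tr)\ge t\Psi(r)$ for $0\le t\le1$, (9) yields

$$\|v\|\le Cn^\gamma\Psi(v)\qquad\text{whenever }\|v\|\le1. \tag{12}$$

### S4. Uniform Lower Bounds

**Lemma 6.** *With high probability, every $r$ satisfies*

$$\|r\|_\star\le C\big(\Phi(x\vee r)+\|\Pi r\|\big). \tag{13}$$

*Proof.* By homogeneity, assume $r\in\mathcal R_s$.

*Large $s$.* Let $T$ be as in (9). For each $s$ and each possible $T$, take an η-net of the corresponding subset of $\mathcal R_s$. Lemma 4 bounds the total number of points by $e^{Cn\log(2/\eta)}$. Apply Lemma 2(b) to all of them, with $\theta=\eta^2$ and $q=\eta^4Nd$. By (8) and Lemma 1, the conclusion extends from the nets:

$$\Psi(r_T)+|r_{T^c}|_x\le C(\Phi(x\vee r)+\eta).$$

Lemmas 5 and 1, together with (9), now give

$$c\le\Psi(r)\le\Psi(r_T)+C|r_{T^c}|_x+\|\Pi r\|+\|\Pi r_T\|\le C\big(\Phi(x\vee r)+\|\Pi r\|+\eta\big).$$

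For small η this proves (13), since $\|r\|_\star\le1$.

*Small $s$.* Fix a pair of masks $M,M'$. For deterministic $v,v'\in\mathcal R_s$, put

$$F(v,v')=\frac2{\sqrt d}\sum_p\big|\operatorname{Re}\big((Mx)^*Q_pv-(M'x)^*Q_pv'\big)\big|.$$

Condition on $M'$ and insert the weights $\min\{1,1/(\sqrt d\|Q_pv\|)\}$ in this sum. By (F2), the weighted sum has mean at least $c\psi(v)$. It is $2/\sqrt d$-Lipschitz in the phases of $M$. With $\epsilon=L^{-12}$, we obtain $F(v,v')\ge c\psi(v)-\epsilon$, except with probability $e^{-c\epsilon^2d}$.

An ϵ-net of $\mathcal R_s$ has logarithmic size at most $sL^C$. By (10), this is negligible compared with $\epsilon^2d$. Also, $F$ is $2\sqrt\sigma$-Lipschitz in each argument. With high probability, therefore,

$$F(v,v')\ge c\psi(v)-C\sqrt\sigma\,\epsilon$$

for all small $s$, all $v,v'\in\mathcal R_s$ and all $N$ pairs of masks.

The class $\mathcal R_s$ is invariant under phase masks, so we may now substitute $v=M_kr$ and $v'=M'_kr$. Averaging over $k$ and using Lemma 5 and (10) gives

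$$\Phi(x\vee r)\ge cL^{-10}-C\sqrt\sigma L^{-12}\ge L^{-11}\ge(s/D)^\gamma.\qquad∎$$

We next remove Π at the cost of a small power of $n$. Let $\Phi_1,\Phi_2$ refer to the two batches, and put $\bar\Phi=\Phi_1+\Phi_2$.

**Lemma 7.** *With high probability, $\bar\Phi(x\vee r)\ge n^{-4\gamma}\|r\|$ whenever $\operatorname{Im}x^*r=0$.*

*Proof.* Put $\mu=n^{-4\gamma}$. Let $\mathcal B$ consist of the unit vectors with $\operatorname{Im}x^*r=0$ and $\Phi_1(x\vee r)<\mu$. By (9) and (13), any $r,r'\in\mathcal B$ satisfy

$$\|r-r'\|\le Cn^\gamma\big(\mu+\|\Pi(r-r')\|\big).$$

Since Π has rank $m$, the set $\mathcal B$ contains a $Cn^{-3\gamma}$-net of size at most $(3/\mu)^m\le e^{\sqrt n/2}$. This net depends only on the first batch.

Apply Lemma 2(b) in the second batch to each net point. Take $\theta=\mu$ and $q=\sqrt n$, and let $T$ index the $\lfloor\theta d\rfloor$ largest entries. Lemma 1 and (12) give

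$$c\sigma^{-2}\le|r|_x\le|r_{T^c}|_x+C\|r_T\|\le Cn^\gamma\big(\Phi_2(x\vee r)+n^{-2\gamma}\big).$$

Since $n^\gamma/\sigma^2$ is large, $\Phi_2(x\vee r)\ge n^{-2\gamma}$ on the net. By (8), $\Phi_2(x\vee r)\ge\mu$ throughout $\mathcal B$. ∎

### S5. Initialization

**Lemma 8.** *Let $\varepsilon=c\eta^2$ with $c$ sufficiently small. With high probability, every cell satisfies*

$$\min_\phi\|\tilde z_I-e^{\mathrm i\phi}x_I\|\le\tfrac12\eta\sqrt{|I|}.$$

*Proof.* Fix $I$, and let $\mathbb E_I$ average over the mask entries in $I$. Write $b=b^{\rm out}+b^{\rm in}$, where $b^{\rm out}$ is $\mathcal A(x_{I^c}x_{I^c}^*)$ plus the noise. Put $\beta_{kp}^2=\mathbb E_I(b^{\rm in}_{kp})^2$. With high probability, simultaneously for all cells,

$$\frac1N\|b^{\rm out}\|_1\le Cd\sqrt\sigma,\qquad \Gamma(x_I,x_{I^c})\le C\sqrt d,\qquad \frac1N\sum_{k,p}\beta_{kp}^2\le Cd. \tag{14}$$

The first bound follows from (8) and $\nu\le\sqrt\sigma$, and the second from (7). For the third, (H1) gives

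$$\beta_{kp}^2\le C\big(1+\|(Q_pM_kx_{I^c})_I\|^2+\|(Q_pM'_kx_{I^c})_I\|^2\big).$$

The quantity $\big(N^{-1}\sum_{M,p}\|(Q_pMx_{I^c})_I\|^2\big)^{1/2}$ has second moment at most $2d$ and is $N^{-1/2}$-Lipschitz, so (F1) applies.

The bounds (14) involve only the noise and the masks outside $I$. Condition on these. Fix $u,v\in\{\pm1,\pm\mathrm i\}^I$, and put $Z=u\vee v$ and $h=\mathcal A(Z)$. By (H1) and orthogonality of monomials,

$$\mathbb E_Ih_{kp}=0,\qquad \mathbb E_Ih_{kp}^2\le C,\qquad \frac1{2N}\sum_{k,p}\mathbb E_I[b_{kp}h_{kp}]=\langle xx^*,Z\rangle_w.$$

*Bias.* Let $g(t)=t-\operatorname{clip}(t)$. Entrywise,

$$|g(b)-g(b^{\rm out})|\le|b^{\rm in}|\big(\mathbf 1_{|b^{\rm out}|>\lambda/2}+2|b^{\rm in}|/\lambda\big).$$

Since $\mathbb E_I[g(b^{\rm out})h]=0$, (F2) bounds $|\mathbb E_I[g(b)h]|$ by $C\beta\mathbf 1_{|b^{\rm out}|>\lambda/2}+C\beta^2/\lambda$. By (14), the indicator is nonzero for at most $C\varepsilon^2Nd$ entries. Cauchy–Schwarz then gives

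$$|\mathbb E_IG(Z)-\langle xx^*,Z\rangle_w|\le C\varepsilon d.$$

*Fluctuation.* Let $f$ be a primitive of the clipping function, and put $F(t)=\frac1{2N}\sum_{k,p}f(b_{kp}+th_{kp})$. This function is convex, $F'(0)=G(Z)$, and

$$\mathbb E_I|F(t)-F(0)-tG(Z)|\le Ct^2d.$$

For $|t|\le1$, (6), (7) and (14) show that $F(t)$ is $C\lambda\sqrt{d/N}$-Lipschitz in the mask phases on $I$. It is therefore within $C\lambda d/\sqrt N$ of its conditional mean, except with probability $e^{-4d}$.

Apply this at $t=0,\pm\varepsilon$. By convexity, $G(Z)$ lies between the two difference quotients. For $N\ge\sigma/\varepsilon^8$, we conclude that

$$|G(Z)-\langle xx^*,Z\rangle_w|\le C\varepsilon d. \tag{15}$$

A union bound covers the at most $16^d$ choices of $u,v$.

*Recovery.* We pass to the semidefinite feasible set in the manner of [16]. Write the functional in (15) as $\operatorname{tr}(EZ)$, with $E$ Hermitian. Then $|v^*Eu|\le C\varepsilon d$ for all $u,v$ in the unit $\ell_\infty$ ball. Grothendieck's inequality [17] states that such a bound persists, up to an absolute factor, when the scalars $u_i,v_j$ are replaced by vectors in the unit ball of a Hilbert space. Thus (15) holds for every feasible matrix in Step 1.

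Comparing the minimizer $Z$ with $X=x_Ix_I^*$ gives $\|Z-X\|_w^2\le C\varepsilon d$. By (H2),

$$\|Z-X\|_F^2\le C\varepsilon d^2+d.$$

A best rank-one approximation $zz^*$ of $Z$ is at most twice as far from $X$. Choose its phase so that $z^*x_I\ge0$. Then

$$\|zz^*-X\|_F^2\ge\tfrac12\|z-x_I\|^2\|z+x_I\|^2\ge cd\,\|z-x_I\|^2.$$

Hence $\|z-x_I\|\le C\sqrt{\varepsilon d}$. Projecting the entries onto the unit disc does not increase this error. ∎

**Lemma 9.** *With high probability, $x\in\mathcal C$ after a choice of its global phase.*

*Proof.* Condition on the first batch. The noiseless part of a statistic $R$ from Step 2 has the form

$$\sum_{i\ne j}\sum_{i',j'}\Omega_{ij}\,x_{i'}\bar x_{j'}\,t_{iji'j'}\,\bar\xi_i\xi_j\xi_{i'}\bar\xi_{j'},\qquad t_{iji'j'}=\sum_p(Q_p)_{ij}(Q_p)_{j'i'}.$$

Here $\Omega_{ij}=\overline{\tilde z_i}\tilde z_j/w_{ij}$ on the relevant pair of cells $I\times J$, and it vanishes elsewhere. Thus $|\Omega_{ij}|\le\Lambda d$. The terms with $i'=i$ and $j'=j$ give

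$$\mathbb ER=(\tilde z_I^*x_I)\,\overline{(\tilde z_J^*x_J)},\qquad|\mathbb ER|\ge cd^2.$$

Orthogonality of the $Q_p$ and (H1) yield

$$\sum|t_{iji'j'}|^2=d\sigma^2,\qquad \sum|t_{ijij'}|^2=\sum|t_{iji'j}|^2=\sum_{i,p}(Q_p)_{ii}^2\le\Lambda\sigma,\qquad \sum|t_{iji'i'}|^2\le\Lambda\sigma^2.$$

In each of the three classes $i'=i$, $j'=j$ and $i'=j'$, a nonconstant monomial collects at most $n$ terms. Outside these classes, a monomial collects at most four. The noise contributes variance at most $\nu^2n(\Lambda d)^2$, since $\sum_{i,j}w_{ij}=n$. Altogether, $\operatorname{Var}R\le C\sigma^2nd^2$.

By (F2), $\|R/\mathbb ER-1\|_{L^{100}}\le C\sigma^2/\sqrt n$. With high probability, every $\arg R_l$ is therefore within $\kappa/m$ of $\arg\mathbb ER_l$. Normalize $x$ so that $\tilde z_{I_1}^*x_{I_1}>0$. Then $|\arg z_{I_l}^{(0)*}x_{I_l}|\le\kappa$ for every $l$, and the argument vanishes for $l=1$. Lemma 8 gives $\rho(x-z^{(0)})\le\eta/2+\kappa\le\eta$. ∎

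### S6. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Assume the preceding events for both batches. Assume also that the noise in $b$ has $\ell_1$ norm at most $CNd\nu$. All of these hold together with probability at least $1-n^{-9}$. Normalize $x$ as in Lemma 9.

*Lower bounds on $\mathcal C$.* Let $r=z-x$ with $z\in\mathcal C$. Then $\|r\|_\infty\le2$ and $\rho(r)\le2\eta$. With $T$ as in (9), each cell satisfies

$$|\operatorname{Im}x_I^*r_I|\le2\kappa|I|+\eta\sqrt{|I|}\,\|r_{I\setminus T}\|+2\|r_{I\cap T}\|_1 .$$

Hence $\|\Pi r\|\le C(\kappa\sqrt n+\eta\|r\|_\star)$, and the last term can be absorbed in (13).

For every $j\le D$, we also have $\|r\|\le2\sqrt{j-1}+(D/j)^\gamma\|r\|_\star$. For $r\ne0$, take $j=\min\{D,\lceil\|r\|^2/16\rceil\}$. With $\chi(t)=t\min\{1,t\}^{2\gamma}$, this gives

$$\chi\big(\|r\|/\sqrt d\big)\le C\big(\bar\Phi(x\vee r)/\sqrt d+\kappa\sqrt\sigma\big). \tag{16}$$

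Next write $r=r_\perp+\mathrm i\alpha x$, with α real and $\operatorname{Im}x^*r_\perp=0$. The equality constraint on the first cell gives $|\alpha|\le C\|r_\perp\|/\sqrt d$, so $\|r\|\le C\sqrt\sigma\|r_\perp\|$. Since $x\vee r=x\vee r_\perp$, Lemma 7 gives

$$\|r\|\le n^{5\gamma}\,\bar\Phi(x\vee r). \tag{17}$$

*One iteration.* Put $r=z^{(t)}-x$ and $r'=z^{(t+1)}-x$, and let $E=\|r\|/\sqrt d$ and $E'=\|r'\|/\sqrt d$. We have

$$z^{(t)}\vee z^{(t+1)}-z^{(t)}z^{(t)*}-xx^*=x\vee r'+r\vee r'-rr^*.$$

Compare the minimizer in (2) with the feasible point $x$, and then use (5) and (8):

$$\frac{\bar\Phi(x\vee r')}{\sqrt d}\le\frac{\bar\Phi(r\vee r')+\bar\Phi(r\vee r)}{\sqrt d}+C\nu\le C\min\{\eta,E\}(E+E')+C\nu. \tag{18}$$

Suppose $E'>E/2$. Then $\min\{\eta,E\}(E+E')\le6\eta^{1-2\gamma}\chi(E')$. For small η, (16) and (18) imply

$$\chi(E')\le C(\nu+\kappa\sqrt\sigma).$$

If $\nu\ge\kappa\sqrt\sigma$, it follows that $E'\le C(\nu+\nu^{0.9})$. Otherwise both ν and $E'$ are at most $n^{-1/4}$. In that case, (17) and (18) give $n^{-5\gamma}E'\le CE'^2+C\nu$, and hence

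$$E'\le Cn^{5\gamma}\nu\le C\nu^{1-20\gamma}=C\nu^{0.9}.$$

In all cases, $E'\le\max\{E/2,\ C(\nu+\nu^{0.9})\}$. Since $z^{(0)}\in\mathcal C$ and $\|z^{(0)}-x\|\le\sqrt n$, induction proves (3). ∎

*Proof of Theorem 2.* The data define a polynomial map from $\mathbb R^{2n}$ to $\mathbb R^{Kd}$, and $Kd\le2n-2$. Outside a null algebraic set, this map has constant rank. In suitable local coordinates, it is then a projection with fibers of dimension at least two. In each fiber, a reconstruction method is correct on at most one circle $\{e^{\mathrm i\phi}x\}$. Fubini's theorem finishes the proof. ∎

### S7. Proof of Theorem 3

We treat convolution first, with constants depending on φ. Its kernel is

$$h(t)=W^{-2}\sum_{k\in\mathbb Z^2\cap[-W/2,W/2)^2}e\big(W\varphi(k/W)+k\cdot t/W\big),\qquad t\in\mathbb Z^2\cap[-W/2,W/2)^2.$$

*Condition (H1).* Select the summation points by a smooth cutoff with transition width of order $1/W$, and apply Poisson summation. For each nonzero dual index $k'$, the gradient condition permits three integrations by parts. These give $O(W^{-1}|k'|^{-3})$, because derivatives of the cutoff are supported on an area $O(1/W)$. Thus

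$$h(t)=\int_Be\big(W\varphi(\omega)+t\cdot\omega\big)\,d\omega+O(1/W).$$

After conjugation, we may assume that φ is convex. Use polar coordinates about the minimizer of $\varphi(\omega)+t\cdot\omega/W$ on $B$. Along each ray, this phase $f(s)$ satisfies

$$f'(0)\ge0,\qquad f'(s)\ge f'(0)+cs,\qquad |f'(s)-sf''(s)|\le f'(0)+Cs^2.$$

Consequently $s/f'(s)$ is uniformly bounded and has uniformly bounded variation. Integration by parts gives $\int s\,e(Wf(s))\,ds=O(1/W)$ on each ray. Hence $|h(t)|\le C/W$, which proves (H1).

*Approximation of the kernel.* Let $U=-\nabla\varphi(B)$. For $s\in U$, define $\omega_s$ by $\nabla\varphi(\omega_s)=-s$. Put $\varphi^\dagger(s)=\varphi(\omega_s)+s\cdot\omega_s$, so that $\nabla\varphi^\dagger(s)=\omega_s$.

Smoothly cut off the transfer function in a boundary layer of width δ. By Parseval's identity, this changes $h$ by $O(\sqrt\delta)$ in $\ell_2$. Poisson summation and stationary phase [18, Theorems 7.7.1 and 7.7.5] give the leading term of the new kernel with uniform error $O(\delta^{-C}W^{-2})$. Remove the cutoff from that leading term, and take δ to be a small negative power of $W$. We obtain

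$$\|h-h_0\|\le CW^{-c},\qquad h_0(t)=W^{-1}\mathbf 1_U(t/W)\,A(t/W)\,e\big(W\varphi^\dagger(t/W)\big), \tag{19}$$

where $A$ is smooth and $|A(s)|=|\det\nabla^2\varphi(\omega_s)|^{-1/2}$.

*Condition (H2).* Take rectangular cells with sides comparable to $c_2W/\sqrt\sigma$, where $c_2$ is small. Order them along a snake, so that consecutive cells are neighbors.

Let $i\sim j$. For at least $cd$ pixels, both $(l-i)/W$ and $(l-j)/W$ lie in a fixed disc inside $U$ for all subpixels $l$. On such a pixel, the products $\overline{h_0(l-i)}h_0(l-j)$ have modulus at least $c/n$. Their arguments vary by at most $C(1+|i-j|)\sqrt\sigma/W\le1$. Their sum therefore has modulus at least $c/d$.

By (19) and Cauchy–Schwarz, $\sum_p|(Q_p)_{ij}|\ge c-CW^{-c}$. A second application of Cauchy–Schwarz gives $w_{ij}\ge c/d$.

*Condition (H3).* Let $l_p$ be a corner of pixel $p$, and write its subpixels as $l_p+l$. By (19) and Taylor expansion, the nonzero rows of $P_pH$ are within $C\sigma^2W^{-c}$ in Frobenius norm of the matrix

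$$V_{l,i}=h_0(l_p-i)\,e\big(\omega_{(l_p-i)/W}\cdot l\big).$$

Entries with $(l_p-i)/W\notin U$ are understood to be zero. The sites where a shift crosses the boundary of $U$ form a fraction $O(\sqrt\sigma/W)$ and are included in the error.

For a vector $g$ on the pixel, put $\hat g(\omega)=\sum_lg_le(-\omega\cdot l)$. Then

$$\|u\circ V^*g\|^2\le\frac{C\rho(u)^2}{\sigma}\sum_I\max_{i\in I:\ (l_p-i)/W\in U}\big|\hat g(\omega_{(l_p-i)/W})\big|^2.$$

Since $\nabla\varphi$ is Lipschitz, each frequency square of side $\sigma^{-1/2}$ contains only $O(1)$ of the maximizing frequencies. Sobolev's inequality on these squares, followed by Parseval's identity, bounds the last sum by $C\sigma\|g\|^2$. This is the usual large sieve estimate. It proves (H3) once $n\ge(2\sigma)^C$.

For the Fourier transform, $H_{li}=W^{-1}e(-l\cdot i/W)$. Condition (H1) is immediate. The arguments for (H2) and (H3) apply without approximation, with frequency $-i/W$ at site $i$. ∎
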